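# Best possible nominal accuracy of digital double-integrator control that tolerates latency jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A double integrator with a matched disturbance of slope at most $\Delta$ is controlled from noise-free samples of both states, with sampling time $T$. A recent implicit sliding-mode controller keeps the output error of order $\Delta T^3$, but diverges in simulations under a delay of one sample. This paper determines how much of that accuracy is compatible with tolerance of delay. The commands arrive in order, with unknown latencies of at most $\tau$ that change by at most $h\le\tau$ between successive commands. Among all deterministic causal controllers that keep the output bounded under these latencies, the least worst-case error from rest in the absence of latency is $\Delta(T^3+Th\tau)$, up to absolute constants. For fixed $\tau>0$, the best accuracy order is therefore three if the latency is constant, two if it may drift at a fixed rate, and one if it may vary freely. The bound is attained by a probing controller that knows $\tau$ and $h$ but not $\Delta$. For $h=\tau$, a second controller attains it and, from rest, also keeps the optimal error order $\Delta(T+\tau)^3$ under time-varying delays and lags of at most $\tau$.

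## 1. Introduction

The accuracy of a sliding-mode controller is limited by sampling and by the actuator. Homogeneous controllers respond to small delays with errors that are powers of the delay, with constants set by the gains (Levant, 2005). Unmodeled actuator dynamics can make even continuous sliding-mode controllers chatter (Boiko and Fridman, 2005).

For sampling alone, proper implicit discretization gives errors proportional to the actual disturbance slope. Seeber and Andritsch (2025) achieved this for relative degree one. Zapf et al. (2026a) achieved it for the double integrator with a PID-like controller. In its discrete-time sliding mode, the sampled output error is at most $\frac78\Delta T^3$, and no deterministic causal controller has a higher order. Their Section 7, however, reports a computed delay margin of only $0.150\,T$ and divergence in simulations under a delay of one sample. The later certificates of Zapf et al. (2026b) concern the continuous controller without delay. It is thus natural to ask whether third-order accuracy itself causes the small margin.

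The theory of delay margins does not settle this question. Linear time-invariant controllers have a bounded margin only for plants with a nonzero pole in the closed right half-plane (Middleton and Miller, 2007; see also Qi et al., 2017). A sufficiently slow controller therefore stabilizes the double integrator for any given delay bound. Time-varying controllers can tolerate large unknown constant delays (Gaudette and Miller, 2014), for nilpotent plants even with finite settling time (Zhang and Fridman, 2026). Robustness conditions for linear loops cover time-varying delay (Kao and Lincoln, 2004) and sampling jitter (Schwarzmann and Lunze, 2026). To my knowledge, no earlier result determines the accuracy that an arbitrary nonlinear controller must give up in order to tolerate delay.

This paper determines that accuracy up to absolute constants, for deterministic controllers with noise-free state samples. The *nominal gain* of a controller is its worst-case output error per unit of disturbance slope, from rest and without latency. If the output must stay bounded for in-order latencies up to $\tau$ with jitter up to $h$, the least nominal gain is of order

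$$T^3+Th\tau .$$

Under freely varying latency, the margin of every controller with a nominal gain $O(T^3)$ is thus at most proportional to $T$, even if the controller is adaptive. A gain of order $T^3$ is achievable exactly when $h\tau=O(T^2)$. Even for $h=\tau$, the least nominal gain tends to zero with $T$, whereas slowing a deadbeat controller to a period proportional to $\tau$ gives a gain of order $\tau^3$.

Several ingredients are known. The lower bound uses indistinguishable disturbances, as do Seeber and Andritsch (2025) and Zapf et al. (2026a). It builds a destabilizing perturbation in stages, as in converse small-gain arguments (Shamma and Dahleh, 1991). The controllers use delayed disturbance reconstruction (Su et al., 2000), probing in the sense of dual control (Feldbaum, 1960) and the act-and-wait principle (Insperger, 2006). The new observation is that an accurate controller may accept a large error only after it has issued a large command jump, and jitter turns that jump into a still larger error.

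Section 2 states the problem and the lower bound. Section 3 presents the two controllers and their guarantees. Sections 4, 5 and 6 prove the three theorems, and Section 7 concludes.

*Notation.* The letter $C$ denotes absolute positive constants, and $a\lesssim b$ means $a\le Cb$. The indicator of a set $I$ is $\mathbf 1_I$, and $\operatorname{med}$ is the median of three numbers.

## 2. Motivation and problem statement

The plant is

$$\dot x_1=x_2,\qquad \dot x_2=u_{\rm a}+\phi,\qquad |\phi(t)-\phi(t')|\le\Delta|t-t'|, \tag{1}$$

for $t,t'\ge0$, where $u_{\rm a}$ is the applied input. Both states are sampled exactly, $x_{i,k}=x_i(kT)$. A *controller* is any deterministic rule that computes a command $u_k\in\mathbb R$ from the samples with index at most $k$. We put $u_k=0$ for $k<0$, $u(t)=u_k$ on $[kT,(k+1)T)$, and $\delta_k=u_k-u_{k-1}$.

The command $u_k$ takes effect at the arrival time $a_k=kT+\tau_k$, so that

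$$u_{\rm a}=\sum_{k\ge0}\delta_k\mathbf 1_{[a_k,\infty)}. \tag{2}$$

For given $0\le h\le\tau$, the latencies are *admissible* if

$$0\le\tau_k\le\tau,\qquad |\tau_{k+1}-\tau_k|\le h,\qquad a_k\le a_{k+1}. \tag{3}$$

The controller observes neither $\tau_k$ nor $u_{\rm a}$. The case $h=0$ is an unknown constant delay, and $h=\rho T$ describes a drift of rate at most $\rho$. The case $h=\tau$ includes the loss of up to $\lfloor\tau/T\rfloor$ consecutive commands. The *ideal actuator* has $\tau_k\equiv0$.

A run starts *from rest* if $x_1(0)=x_2(0)=\phi(0)=0$. For $0<L\le\infty$, a controller has *nominal gain $G$ up to slope $L$* if every run from rest with the ideal actuator and $\Delta\le L$ satisfies

$$|x_{1,k}|\le G\Delta\qquad(k\ge0). \tag{4}$$

If no slope is named, $L=\infty$. Condition (4) describes a sliding mode that is maintained. It is stronger than a bound that holds only after a disturbance-dependent transient.

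A controller is *$(\tau,h)$-tolerant* if $x_1$ is bounded in every run from rest with admissible latencies and an eventually constant Lipschitz disturbance. Let $\Gamma(T,\tau,h)$ be the infimum of the nominal gains of such controllers. The objective is to determine $\Gamma$.

### 2.1. Best possible nominal accuracy

**Theorem 1 (Lower bound for causal controllers).** *Let a controller have nominal gain $G$ up to slope $L$. Then $G\ge T^3/6$. Suppose that*

$$G<\frac{Th\tau}{8000}.$$

*Then, for every $\Delta_0>0$ with $200\Delta_0\le L$, there are admissible latencies for which the run from rest with $\phi(t)=\Delta_0\min\{t,\tau\}$ satisfies*

$$\sup_{t\ge0}|x_1(t)|\ge\frac{L\,Th\tau}{8000}. \tag{5}$$

*For $L=\infty$, the output of this run is unbounded.*

The right-hand side of (5) does not depend on $\Delta_0$. For finite $L$, arbitrarily small disturbances thus produce errors of a fixed size.

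### 2.2. The PID-like controller in its sliding mode

Define the measured mean acceleration $\alpha_k=(x_{2,k}-x_{2,k-1})/T$, with $\alpha_0=0$. On its sliding branch, the controller of Zapf et al. (2026a) is the deadbeat law

$$u_k=u_{k-1}-\alpha_k-\frac{x_{1,k}}{T^2}-\frac{3x_{2,k}}{2T}. \tag{6}$$

Their Section 5 shows that, with the ideal actuator, each application of (6) gives

$$x_{k+1}=Fx_k+g_k,\qquad F=\begin{pmatrix}1/2&T/4\\-1/T&-1/2\end{pmatrix},\qquad F^2=0, \tag{7}$$

where $|g_{1,k}|\le\frac5{12}\Delta T^3$ and $|g_{2,k}|\le\Delta T^2$ for $k\ge1$. From rest, these bounds also hold for $k=0$, so (6) has nominal gain $\frac78T^3$.

Started from rest with a zero integral state, their controller never leaves the sliding branch for slopes up to its certified bound $\Delta_{\rm cert}$. Indeed, its selection variable is then a difference quotient of disturbance averages divided by the integral gain $2\Delta_{\rm cert}$. Theorem 1 therefore applies with $L=\Delta_{\rm cert}$ to that controller, and to every equally accurate one, whenever $h\tau>7000\,T^2$. For $h=\tau$, this holds as soon as $\tau\ge84\,T$.

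## 3. Probing controllers

A change of the time unit by a factor $\theta$ replaces $(t,x_1,x_2,u,\phi)$ by $(t/\theta,x_1/\theta^3,x_2/\theta^2,u/\theta,\phi/\theta)$ and leaves $\Delta$ unchanged. Each algorithm is written in a convenient unit. The theorems are stated in the original units.

### 3.1. A controller for given latency and jitter

Take $T=1$ and put

$$m=\lceil\tau\rceil+1,\qquad N=36m,\qquad \gamma=1+h\tau,$$

$$z_k=\max\{|x_{1,k}|,|x_{2,k}|,|\alpha_k|\},\qquad U_k=\max_{k-m\le j<k}|\delta_j|.$$

The controller computes a number $R$ that is $O(\Delta)$ if the actuator is ideal. It can then afford errors of order $\gamma R$, and it uses a slow law while the error stays within that budget. Before slowing down, it sends test pulses. These either show that no earlier command is still in transit, or raise $R$ until the budget covers such commands.

**Algorithm 1.** Fix $\kappa_1\ge1$. The controller works in rounds, the first of which begins at $k=0$. A round that begins at $k_0$ has three phases.

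1. *Deadbeat phase.* Apply (6) until the first $k\ge k_0+4$ at which $U_k\le4S$, where $S=\max_{k_0+4\le j\le k}z_j$. At that sample, keep the value $S$, put $b=u_{k-1}$ and $R=S$, and start phase 2.

2. *Probing phase.* At the current sample $k$, put $P=10^4\gamma R$. Send $b+P,\ b-P,\ b,\ b$ as $u_k,\dots,u_{k+3}$. At sample $k+4$, compute
$$e=\max\{|\alpha_{k+1}-P|,\,|\alpha_{k+2}+P|,\,|\alpha_{k+3}|,\,|\alpha_{k+4}|,\,|x_{1,k+4}-P|,\,|x_{2,k+4}|\}$$
and replace $R$ by $\max\{R,e\}$. The probe *passes* if $e\le P/10$. If it fails and $P<m^3S$, repeat this step. Otherwise start phase 3.

3. *Slow phase.* Put $B=\kappa_1\gamma R$. At the first sample with $z_k>B$, abandon the round and begin a new one at that sample. Until then, proceed as follows.

   (a) If the last probe passed, send $u_n=b-\alpha_n$, $u_{n+1}=u_n-x_{2,n+1}$ and $u_{n+2}=u_n$, where $n$ is the current sample.

   (b) Repeat the last command $m$ times.

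   (c) Run cycles of $3N$ samples, and halve $B$ at the end of each. A cycle that starts at $k$ sends $b'+p_1$, $b'+p_2$ and $b'$ for $N$ samples each, where
$$b'=u_{k-1}-\alpha_k,\qquad p_1=-\frac{x_{1,k}}{N^2}-\frac{3x_{2,k}}{2N},\qquad p_2=\frac{x_{1,k}}{N^2}+\frac{x_{2,k}}{2N}.$$

In the original units, let

$$\zeta(t)=\frac{|x_1(t)|}{T^3}+\frac{|x_2(t)|}{T^2}+\frac{|u(t)+\phi(t)|}{T},\qquad \zeta_0=\frac{|x_1(0)|}{T^3}+\frac{|x_2(0)|}{T^2}+\frac{|\phi(0)|}{T}.$$

**Theorem 2 (Matching upper bound).** *There is an absolute constant $\kappa_1$ for which Algorithm 1 has the following properties, for all $T>0$, $0\le h\le\tau$, $\Delta\ge0$ and all initial data.*

*(i) With the ideal actuator, $\zeta(t)\lesssim(1+h\tau/T^2)\Delta$ for $t\ge4T$, and from rest for all $t\ge0$. At these times, in particular,*
$$|x_1(t)|\lesssim(T^3+Th\tau)\Delta .$$

*(ii) For all admissible latencies and all $t\ge0$,*
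$$\zeta(t)\le C(1+\tau/T)^C\left(\zeta_0\exp\Bigl(-\frac{t}{C(T+\tau)}\Bigr)+\Delta\right).$$

*(iii) If $\phi$ is eventually constant, then $\zeta(t)\to0$ exponentially for all admissible latencies. With the ideal actuator, $\zeta$ vanishes after a finite time.*

Theorems 1 and 2 together give the central result.

**Corollary 3 (Optimal nominal gain).** *For all $T>0$ and $0\le h\le\tau$,*

$$\max\Bigl\{\frac{T^3}{6},\frac{Th\tau}{8000}\Bigr\}\le\Gamma(T,\tau,h)\le C\,(T^3+Th\tau).$$

For fixed $\tau>0$ and $T\downarrow0$, this gives the following orders.

| Latency to be tolerated | Jitter | Order of $\Gamma$ |
|---|---|---|
| constant | $h=0$ | $T^3$ |
| drifting at a rate of at most $\rho>0$ | $h=\rho T$ | $\rho\tau\,T^2$ |
| freely varying | $h=\tau$ | $\tau^2\,T$ |

### 3.2. A controller for arbitrary delays and lags

The gain in Theorem 2(ii) is not claimed to be optimal. For $h=\tau$, a different controller is optimal both with and without latency, and it covers more actuators.

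An *averaging actuator* has the form

$$u_{\rm a}(t)=\int_{[0,\infty)}u(t-s)\,\mu_t(\mathrm ds), \tag{8}$$

where the $\mu_t$ are unknown probability measures, measurable in $t$, with mean at most $\tau$. This includes (2)–(3) and every measurable delay bounded by $\tau$, even one that reorders commands. It also includes first-order lags with time constant at most $\tau$ that start at zero.

Take $3T$ as the time unit, so that each *frame* $[n,n+1)$ contains three samples.

**Algorithm 2.** Put $\lambda=1/(\kappa_2(1+\tau))$ with $\kappa_2\ge2$, and $w_0=c_0=A_0=0$. In frame $n$:

1. Compute $s_n=-\lambda^2x_1(n)-2\lambda x_2(n)$, $q_n=s_n-c_n$ and $r_n=w_n-c_n$.
2. Send $q_n+A_n$, $q_n-A_n$ and $q_n-3r_n$, in this order.
3. Let $y_n^+$ and $y_n^-$ be the measured mean acceleration minus the command on the first and second sampling interval, respectively.
4. Update
$$w_{n+1}=\operatorname{med}(w_n,y_n^+,y_n^-),\qquad c_{n+1}=c_n+\lambda r_n,$$
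$$A_{n+1}=\max\{(1-\lambda)A_n,\ 3|w_{n+1}-c_{n+1}|\}.$$

The first two commands of a frame are nearly the largest and the smallest recent ones. Up to a small error, an averaging actuator can therefore bias $y_n^+$ only downward and $y_n^-$ only upward. Biases of these signs cannot move the median $w_n$ away from $\phi$.

**Theorem 4 (Simultaneously optimal accuracy).** *There is an absolute constant $\kappa_2$ for which every run of Algorithm 2 from rest has the following properties, for all $T>0$, $\tau\ge0$ and $\Delta\ge0$.*

*(i) With the ideal actuator, for all $t\ge0$,*
$$|x_1|\lesssim\Delta T(T+\tau)^2,\qquad |x_2|\lesssim\Delta T(T+\tau).$$

*(ii) With every averaging actuator, for all $t\ge0$,*
$$|x_1|\lesssim\Delta(T+\tau)^3,\qquad |x_2|\lesssim\Delta(T+\tau)^2,\qquad |u+\phi|\lesssim\Delta(T+\tau).$$

*(iii) If $\phi$ is eventually constant, then $x_1$, $x_2$ and $u+\phi$ tend to zero with every averaging actuator.*

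Both bounds on $x_1$ are optimal up to constants among $(\tau,\tau)$-tolerant controllers. For (i), this is Corollary 3. For (ii), take the constant latency $\tau$. The two disturbances $\pm\Delta t$ then meet the same applied input until time $T+\tau$, so one of them gives $|x_1(T+\tau)|\ge\Delta(T+\tau)^3/6$.

## 4. Divergence under jitter

This section proves Theorem 1 with $T=1$. The first step shows that a run with latency and small command jumps has the same samples as a run without latency and with a small disturbance slope.

**Lemma 5 (Imitation by a Lipschitz disturbance).** *Let the controller have nominal gain $G$ up to slope $L$, and let $0<J\le L/200$. Consider a run from rest with disturbance slope at most $J$ and with $a_{j+1}-a_j\ge1/2$ for all $j$. If $|\delta_j|\le2J$ for all $j<K$, then $|x_{1,K}|\le200\,GJ$.*

*Proof.* Put $\psi=\phi+u_{\rm a}-u$, extended by zero to $t<0$. Then $\dot x_2=u+\psi$. For $0\le j<K$, the interval $(j-1,j+1)$ contains at most one jump of $u$ and at most four jumps of $u_{\rm a}$, each of size at most $2J$. The oscillation of $\psi$ on this interval is therefore at most $12J$. With

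$$\bar\psi_j=\int_0^1\psi(j+s)\,\mathrm ds,\qquad \nu_j=\int_0^1(s-\tfrac12)\psi(j+s)\,\mathrm ds,$$

we obtain $|\bar\psi_j-\bar\psi_{j-1}|\le12J$ and $|\nu_j|\le3J/2$.

Consider the cubics

$$\beta_0(s)=1-9s+18s^2-10s^3,\qquad \beta_1(s)=60s(1-s)(2s-1).$$

Both have zero mean on $[0,1]$, and their integrals against $s-\frac12$ are $0$ and $1$, respectively. Moreover, $\beta_0(0)=1$ and $\beta_0(1)=\beta_1(0)=\beta_1(1)=0$, while $|\beta_0'|\le9$ and $|\beta_1'|\le60$ on $[0,1]$. Define

$$\phi^*(j+s)=\bar\psi_j+(\bar\psi_{j-1}-\bar\psi_j)\beta_0(s)+\nu_j\beta_1(s)\qquad(0\le j<K,\ 0\le s\le1),$$

and continue $\phi^*$ as a constant. This function is continuous, vanishes at $0$, and has slope at most $108J+90J\le200J$.

On each sampling interval before $K$, the functions $\phi^*$ and $\psi$ have the same integrals against $1$ and $s$. Given the current sample and command, these integrals determine the next sample. By induction, the run with the ideal actuator and the disturbance $\phi^*$ has the same samples up to index $K$. Apply (4) to that run. ∎

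*Proof of Theorem 1.* With the ideal actuator, the disturbances $\pm\Delta t$ give the same $u_0$ and values of $x_{1,1}$ that differ by $\Delta/3$. Hence $G\ge1/6$.

Now let $G<h\tau/8000$. Since $h\le\tau$, this forces $\tau>36$. Put $\ell=\lceil\tau/2\rceil$ and $\eta=h/8$, so that $\ell+\eta\le\tau$. Call a latency sequence *regular* if

$$\ell\le\tau_j\le\ell+\eta,\qquad \tau_{j+1}-\tau_j\ge-\tfrac12\qquad(j\ge0).$$

Regular sequences are admissible and satisfy $a_{j+1}-a_j\ge1/2$. All runs below start from rest with the disturbance of the theorem. A *record of height $J$* is a regular sequence together with an index $k$ such that

$$\tau_j=\ell\quad(j\ge k),\qquad |\delta_k|=J\ge\Delta_0,\qquad |\delta_j|\le J\quad(j<k).$$

*A first record.* For $\tau_j\equiv\ell$, no command acts before time $\ell$. Thus

$$x_{1,\ell}=\Delta_0\ell^3/6>\Delta_0\tau^2/40>200\,G\Delta_0 .$$

By Lemma 5, some jump exceeds $2\Delta_0$ in magnitude. The first such jump gives a record.

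*A record produces a large error.* Given a record, form two modified sequences. Both keep $\tau_j$ for $j<k$ and use

$$\tau_j=\max\{\ell,\ \ell+\eta-(j-k-1)/2\}\qquad(j>k).$$

One has $\tau_k=\ell$, and the other has $\tau_k=\ell+\eta$. Both are regular. Since $2\eta\le\ell$, both equal $\ell$ for $j>k+\ell$.

In the original run and the two modified runs, the applied inputs agree before time $k+\ell$. The commands $u_0,\dots,u_{k+\ell}$ therefore agree as well. Later commands do not arrive before $K=k+2\ell+1$. By (2), the applied inputs of the two modified runs differ on $[0,K)$ only on $[k+\ell,k+\ell+\eta)$, where the difference is $\delta_k$. Their outputs at time $K$ thus differ by

$$J\eta\,(\ell+1-\eta/2)\ge J\cdot\frac h8\cdot\frac{7\tau}{16}.$$

One of the two modified runs consequently satisfies

$$|x_{1,K}|\ge Jh\tau/40>200\,GJ. \tag{9}$$

If $200J>L$, this proves (5).

*A large error produces a higher record.* Let $200J\le L$. By Lemma 5, the run in (9) has a first index $k'$ with $|\delta_{k'}|>2J$, and $k'>k$. If $k'\le k+\ell$, the same jumps occur in the original run, so the original sequence and $k'$ form a record. If $k'>k+\ell$, the modified sequence and $k'$ form a record. In both cases the height more than doubles, and the latencies with index below $k$ are unchanged.

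For finite $L$, repetition eventually gives $200J>L$, and hence (5). For $L=\infty$, the record indices tend to infinity and the sequences converge entrywise to a regular sequence. Since $\delta_k$ depends only on latencies with index below $k$, the limit run contains every record jump. Its commands are therefore unbounded. Each $u_k$ acts throughout $[a_k,a_k+\frac12)$ and $\phi$ is bounded, so

$$x_1(a_k)-2x_1(a_k+\tfrac14)+x_1(a_k+\tfrac12)-u_k/16$$

is bounded in $k$. Hence $x_1$ is unbounded. ∎

## 5. Accuracy and convergence of Algorithm 1

This section proves Theorem 2 with $T=1$. The letter $M$ denotes quantities bounded by $Cm^C$, and $Z_k=\max\{z_k,U_k\}$. From $h\le\tau$ we have

$$(1+h)^2\le2\gamma,\qquad hm\le2\gamma,\qquad \gamma\le m^2. \tag{10}$$

### 5.1. Commands in transit and probes

If the command stayed at $u_{k-1}$, the acceleration would be

$$\omega_k=\phi+\sum_{j<k}\delta_j\mathbf 1_{[a_j,\infty)}.$$

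For $k\ge1$, its mean over $[k-1,k]$ is $\alpha_k$. Every command with index at most $k-m$ has arrived by time $k-1$. Hence

$$|\omega_k(t)|\le z_k+mU_k+(t-k+1)\Delta\qquad(t\ge k). \tag{11}$$

Adding the jump $\delta_k$ and integrating gives

$$z_{k+1}+\sup_{k\le t<k+1}\zeta(t)\lesssim z_k+|\delta_k|+mU_k+\Delta. \tag{12}$$

For the ideal actuator, the term $mU_k$ can be omitted from (11) and (12). For $k=0$, the term $|\phi(0)|$ must be added.

**Lemma 6 (Probes).** *For admissible latencies, the following statements hold.*

*(i) The first two phases of a round last $O(m)$ samples. Each probe of a round is at least twice as high as its predecessor, and $Z_k\le20R$ at the start of each probe.*

*(ii) If a probe starts at $k$ with $R>\Delta$ and passes, then $\tau_{k+2}\le1$.*

*Proof.* (i) The law (6) gives $|\delta_j|\le4z_j$. The deadbeat phase therefore ends by sample $k_0+4+m$, and it ends with $Z_k\le4S$.

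After a failed probe, the updated $R$ satisfies $P<10e\le10R$. Then $z_{k+4}\le e+P\le11R$, the jumps of the probe are at most $2P\le20R$, and the next height is at least $1000P$. If $S=0$, there is only one probe. Otherwise the first height is at least $S$, so there are $O(1+\log m)$ probes.

(ii) Suppose that commands $i<j$ both arrive in $[k-1,k+4]$. By (3),

$$j-i\le5+\min\{\tau,h(j-i)\}.$$

This gives $j-i\le10$ if $h\le1/2$, and $j-i\le5+2h\tau$ otherwise. At most $11\gamma$ commands thus arrive in this interval. On it, by (i),

$$|\omega_k|\le20R+11\gamma\cdot20R+5\Delta\le P/10.$$

On $[k,k+4)$ we have $\dot x_2=\omega_k+P\pi_k$, where

$$\pi_k=\mathbf 1_{[a_k,a_{k+1})}-\mathbf 1_{[a_{k+1},a_{k+2})}. \tag{13}$$

Since the probe passes, the means of $\pi_k$ on the four sampling intervals are within $1/5$ of $1,-1,0,0$. The second mean is negative, so $a_{k+1}<k+2$. The third mean is at least $-1/5$, which then forces $a_{k+2}\le k+2+1/5$. ∎

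### 5.2. The slow phase

**Lemma 7 (The budget covers the latency).** *There is an absolute constant $C_*\ge1$ such that, for admissible latencies,*

$$z_k\le C_*B/\kappa_1+M\Delta$$

*at every sample of the slow phase, including a sample at which it is abandoned. Neither $C_*$ nor $M$ depends on $\kappa_1$, and only the slope of $\phi$ during the current round enters.*

*Proof.* Put $V_k=|x_{1,k}|+N|x_{2,k}|+N^2|\alpha_k|$. We first show that $z_k$ during steps (a) and (b), and $V_k$ at the end of (b), are at most

$$C\gamma R+M\Delta. \tag{14}$$

There are three cases.

*The last probe passed and started with $R\le\Delta$.* Lemma 6(i) and seven applications of (12) give $Z_k\le M\Delta$ up to the end of (a). During (b), the bound (11) gives $|\dot x_2|\le M\Delta$. Integration proves (14).

*The last probe passed and started with $R>\Delta$.* Let it end at sample $n$. With the updated $R$,

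$$|\alpha_n|\le R,\qquad |x_{2,n}|\le R,\qquad |x_{1,n}|\le P+R\lesssim\gamma R.$$

Lemma 6(ii) gives $\tau_{n-2}\le1$. Since commands arrive in order, $u_{\rm a}=b$ on $[n-1,a_n)$. Let $\bar\phi$ be the mean of $\phi$ on $[n-1,n]$, so that $\alpha_n=b+\bar\phi$. During (a) and (b),

$$\dot x_2=\alpha_n\mathbf 1_{[n,a_n)}-x_{2,n+1}\mathbf 1_{[a_{n+1},a_{n+2})}+\phi-\bar\phi .$$

By (3),

$$a_n\le n+1+2h,\qquad a_{n+2}\le n+3+4h,\qquad |a_{n+2}-a_{n+1}-1|\le h.$$

The following estimates hold up to terms $M\Delta$. We have $|x_{2,n+1}|\le2R$, and $|x_2|\lesssim(1+h)R$ until time $a_{n+2}$. From then on, the acceleration is zero and

$$|x_2|\le2h|\alpha_n|+h|x_{2,n+1}|\le4hR .$$

The last sampling interval of (b) lies after $a_{n+2}$. The quantities to be bounded are therefore at most $C(\gamma+(1+h)^2+hm)R+M\Delta$, and (10) gives (14).

*The last probe failed.* Its height then satisfies $m^3S\le P<10R$. Let $k_1$ be the start of the probing phase. From $k_1$ to the end of (b), which takes $O(m)$ samples, $\dot x_2$ is the sum of $\omega_{k_1}$ and the probe pulses. By $Z_{k_1}\le4S$ and (11), the state at $k_1$ and $\omega_{k_1}$ contribute at most $Cm^3(S+\Delta)$ to $z_k$ and $V_k$.

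A pulse (13) of height $P'$ lasts at most $2+2h$. Each of its two parts has a length within $h$ of $1$, so it leaves a velocity of magnitude at most $2hP'$. It ends before the last sampling interval of (b). Its contribution to the quantities to be bounded is thus at most

$$C\bigl((1+h)^2+hm\bigr)P'\lesssim\gamma P'.$$

By Lemma 6(i), the heights sum to at most $2P\le20R$. This proves (14) in the third case.

*The cycles.* When a cycle starts at $k$, all earlier jumps have arrived by time $k-1$. Hence $|b'+\phi|\le(3N+1)\Delta$ throughout the cycle. Without latency and with $b'+\phi=0$, the accelerations $p_1,p_2$ would bring the state to zero in $2N$ samples.

The three jumps of the cycle have total magnitude at most $\frac92V_k/N^2$, and each is late by at most $m$. Latency thus changes the final velocity by at most $\frac92mV_k/N^2$, and the final position by at most $3N$ times this amount. It does not affect the final $\alpha$. Therefore

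$$V_{k+3N}\le\frac{18m}{N}V_k+CN^3\Delta=\tfrac12V_k+CN^3\Delta .$$

Within the cycle, $|\dot x_2|\lesssim V_k/N^2+N\Delta$, so $z_j\lesssim V_k+N^3\Delta$. By (14), after $i$ completed cycles we have $z_j\le C2^{-i}\gamma R+M\Delta$, while $B=2^{-i}\kappa_1\gamma R$. ∎

### 5.3. Proof of the bounds

*Proof of Theorem 2.* Fix $\kappa_1=2C_*$. The jumps issued in the slow phase satisfy $|\delta_k|\lesssim B$. Earlier jumps that still enter $U_k$ are $O(\gamma R)$ by Lemma 6(i), and they leave its window before $B$ is first halved. Since a cycle is longer than $m$, we obtain

$$U_k\lesssim B \tag{15}$$

throughout the slow phase, including its last sample.

*(i) Nominal accuracy.* With the ideal actuator, (7) gives $z_j\lesssim\Delta$ in the deadbeat phase for $j\ge k_0+4$, whatever the state at $k_0$. Hence $S\lesssim\Delta$ in every round.

A probe then adds exactly $P,-P,0,0$ to the four mean accelerations, $P$ to the final position and $0$ to the final velocity. By (11), the remaining acceleration is at most $20R+5\Delta$. Thus

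$$e\le260R+40\Delta .$$

A probe that starts with $R\ge\Delta$ therefore passes, and one that starts with $R<\Delta$ ends with $R\le300\Delta$. It follows that $R\lesssim\Delta$ throughout the round, and hence $P,B\lesssim\gamma\Delta$.

By (12) without the term $mU_k$, both $z_k$ and $|\delta_k|$ are $O(\gamma\Delta)$ during the probes and the slow phase, including a sample at which that phase is abandoned. Four further applications of (12) cover the beginning of the next round. They also cover the beginning of the first round if the run starts from rest. The intersample part of (12) completes the proof of (i).

*(ii) Admissible latencies.* Let $Z_*=Z_{k_0}$, except that $Z_*=\zeta_0$ in the first round. By (12), $Z_k\le M(Z_*+\Delta)$ for $k_0\le k\le k_0+4$. At each sample $k\ge k_0+4$ at which the deadbeat phase continues, $|\delta_k|\le4z_k<U_k$, so $U_k$ does not increase. One more application of (12) gives $Z_k\le M(Z_*+\Delta)$ for the whole phase. In particular, $S\le M(Z_*+\Delta)$.

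Every probe except the last has $P<m^3S$. By (12) and Lemma 6(i), the values of $Z_k$ during such a probe and the updated $R$ are at most $M(S+\Delta)$. The same argument then bounds the last probe. The initial budget is therefore at most $M(Z_*+\Delta)$.

Before the slow phase is abandoned, $Z_k\lesssim B$ by (15). The cycles start $O(m)$ samples after $k_0$. Thus, within the round,

$$Z_k\le M\bigl(2^{-(k-k_0)/(3N)}Z_*+\Delta\bigr). \tag{16}$$

If the round is abandoned at $k$, Lemma 7 gives

$$B<z_k\le B/2+M\Delta. \tag{17}$$

Hence $B\le M\Delta$, and $Z_k\le M\Delta$ by (15). Every round after the first thus has $Z_*\le M\Delta$. Now (16) and (12) prove (ii).

*(iii) Constant disturbances.* A round that starts after $\phi$ has become constant is never abandoned, since (17) is impossible for $\Delta=0$. There is therefore a last round. In its slow phase $Z_k\lesssim B$, and $B$ tends to zero exponentially. By (12), so does $\zeta$.

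With the ideal actuator, a cycle that starts at least one sample after $\phi$ has become constant has $b'=-\phi$ and ends at $x_1=x_2=0$. All later cycles keep this state. ∎

## 6. Accuracy under arbitrary delays and lags

This section proves Theorem 4 in the time unit of Algorithm 2. The norm $\|\cdot\|$ is the supremum over a fixed interval $[0,t_*]$.

**Lemma 8 (The slow linear loop).** *Let $x_1(0)=x_2(0)=0$ and $\ddot x_1=s_n+f+p$ on frame $n$, where $p$ has zero mean on every frame. If $\lambda$ is below an absolute constant, then*

$$X:=\lambda^2\|x_1\|+\lambda\|x_2\|\lesssim\|f\|+\lambda\|p\|.$$

*For $p=0$, also $|s_{n+1}-s_n|\lesssim\lambda\|f\|$ for $n+1\le t_*$. For $p=0$ and bounded $f$, both estimates hold with upper limits at infinity in place of suprema.*

*Proof.* Put $s=-\lambda^2x_1-2\lambda x_2$. Then $\|\dot s\|\lesssim\lambda(X+\|f\|+\|p\|)$, and the same bound holds for $s_n-s$ on frame $n$. We have

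$$\ddot x_1+2\lambda\dot x_1+\lambda^2x_1=f+p+(s_n-s).$$

The impulse response $\vartheta(t)=t\exp(-\lambda t)$ and its first two derivatives have $L^1$ norms $O(\lambda^{-2})$, $O(\lambda^{-1})$ and $O(\lambda)$. The primitive $\Pi(t)=\int_0^tp$ satisfies $\|\Pi\|\le\|p\|$, and

$$\vartheta*p=\dot\vartheta*\Pi,\qquad \dot\vartheta*p=\Pi+\ddot\vartheta*\Pi .$$

Hence $X\lesssim\|f\|+\lambda\|p\|+\lambda X$, and the last term is absorbed for small $\lambda$. The bound on $\dot s$ gives the second estimate. For $p=0$ and bounded $f$, all signals are bounded, and the convolution estimates hold equally for upper limits. ∎

*Proof of Theorem 4.* The updates imply

$$r_{n+1}=(1-\lambda)r_n+w_{n+1}-w_n. \tag{18}$$

*(i) Ideal actuator.* Both $y_n^\pm$ are within $\Delta$ of $\phi(n+1)$, and $w_{n+1}$ lies between them. Thus $|w_n-\phi(n)|\le\Delta$ for all $n$. By (18), $|r_n|\le3\Delta/\lambda$ and $A_n\le9\Delta/\lambda$.

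The mean command in frame $n$ is $s_n-w_n$. Apply Lemma 8 with $f=\phi-w_n$ and $p=u-s_n+w_n$. Since $|f|\le2\Delta$ and $|p|\lesssim\Delta/\lambda$, we obtain $|x_1|\lesssim\Delta/\lambda^2$ and $|x_2|\lesssim\Delta/\lambda$. In the original units, this is (i).

*(ii) Averaging actuators.* Put $q_j=A_j=0$ for $j<0$. From rest, also $q_0=A_0=0$. Fix a horizon $K$ and define

$$\sigma=\max_{j<K}\bigl(|q_{j+1}-q_j|+\lambda A_j\bigr),\qquad \varepsilon=(1+\tau)\sigma+\Delta,\qquad E=\Delta/\lambda+2\varepsilon .$$

All frames considered in this part have index at most $K$. We bound the signals by $E$ and then bound $E$.

The commands of frame $j$ lie within $A_j$ of $q_j$, and $A_j-A_{j+1}\le\lambda A_j$. For $j\le n$, they therefore lie within $A_n+(n-j)\sigma$ of $q_n$. If $t$ is in frame $n$ and $t-s$ is in frame $j$, then $n-j\le s+1$. Averaging in (8) gives

$$|u_{\rm a}(t)-q_n|\le A_n+(1+\tau)\sigma . \tag{19}$$

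Consequently,

$$-2A_n-\varepsilon\le y_n^+-\phi(n+1)\le\varepsilon,\qquad -\varepsilon\le y_n^--\phi(n+1)\le2A_n+\varepsilon .$$

The median thus satisfies

$$\min\{w_n,\phi(n+1)-\varepsilon\}\le w_{n+1}\le\max\{w_n,\phi(n+1)+\varepsilon\} \tag{20}$$

and $|w_{n+1}-\phi(n+1)|\le2A_n+\varepsilon$.

Let $D(v)=\operatorname{sgn}(v)\max\{|v|-\varepsilon,0\}$ and $d_n=D(w_n-\phi(n))$. The function $D$ is nondecreasing and $1$-Lipschitz. By (20), $d_{n+1}$ lies between $0$ and $D(w_n-\phi(n+1))$, and the latter is within $\Delta$ of $d_n$. Hence

$$|d_{n+1}|+|d_{n+1}-d_n|\le|d_n|+2\Delta,\qquad |d_{n+1}|\le2A_n\le4A_{n+1}. \tag{21}$$

Define $Y_0=0$ and $Y_{n+1}=(1-\lambda)Y_n+|d_{n+1}-d_n|$. Write $w_n$ as the sum of $d_n$, $\phi(n)$ and a remainder of magnitude at most $\varepsilon$. In the solution of (18), these three parts contribute at most $Y_n$, $\Delta/\lambda$ and $2\varepsilon$, the last by summation by parts. Thus $|r_n|\le Y_n+E$. Since $Y_{n+1}\ge(1-\lambda)Y_n$, induction and (21) give

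$$A_n\le3(Y_n+E),\qquad |d_n|\le12(Y_n+E).$$

The sum $W_n=Y_n+|d_n|$ therefore satisfies $W_n\le13Y_n+12E$. With (21) and $\Delta\le\lambda E$,

$$W_{n+1}\le W_n-\lambda Y_n+2\Delta\le\Bigl(1-\frac\lambda{13}\Bigr)W_n+\frac{38}{13}\lambda E. \tag{22}$$

As $W_0=0$, we obtain $W_n\le38E$. Hence $A_n$, $|r_n|$ and $|\phi-c_n|$ on frame $n$ are all $O(E)$.

Apply Lemma 8 with $p=0$ and $f=(u_{\rm a}-q_n)+(\phi-c_n)$, which is $O(E)$ by (19). It gives $X\lesssim E$ and $|s_{n+1}-s_n|\lesssim\lambda E$. Since $c_{n+1}-c_n=\lambda r_n$,

$$\sigma\lesssim\lambda E\lesssim\Delta+\sigma/\kappa_2. \tag{23}$$

The constants do not depend on $\kappa_2$ or $K$. For a large absolute $\kappa_2$, it follows that $\sigma\lesssim\Delta$ and $E\lesssim\Delta/\lambda$. Therefore $|x_1|\lesssim\Delta/\lambda^3$ and $|x_2|\lesssim\Delta/\lambda^2$, and

$$|u+\phi|\le|s_n|+A_n+|\phi-c_n|\lesssim\Delta/\lambda .$$

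This is (ii).

*(iii) Constant disturbances.* By (ii), all signals are bounded. Let $\sigma_\infty$ be the upper limit of $|q_{j+1}-q_j|+\lambda A_j$. Take any $\sigma>\sigma_\infty$, and an index $n_0$ beyond which this sequence stays below $\sigma$.

By Markov's inequality, commands issued before time $n_0$ have weight at most $\tau/(t-n_0)$ in (8). From some frame $n_1$ on, $\phi$ is therefore constant and (19) holds with $2(1+\tau)\sigma$ in place of $(1+\tau)\sigma$.

Repeat the argument of (ii) from $n_1$, with $\Delta=0$, $\varepsilon=2(1+\tau)\sigma$, $E=2\varepsilon$ and $Y_{n_1}=A_{n_1}$. This initial value preserves the bounds $|r_n|\le Y_n+E$ and $A_n\le3(Y_n+E)$. Inequality (22) holds for $n>n_1$ and gives $\limsup W_n\le38E$. The last part of Lemma 8 then yields, as in (23), $\sigma_\infty\lesssim\sigma/\kappa_2$.

For large $\kappa_2$, letting $\sigma\downarrow\sigma_\infty$ shows that $\sigma_\infty=0$. The upper limits of $\lambda^2|x_1|$, $\lambda|x_2|$ and $|u+\phi|$ are $O(E)$, and $E$ can now be taken arbitrarily small. ∎

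## 7. Conclusions

For the sampled double integrator with a Lipschitz matched disturbance, the least nominal gain of a deterministic causal controller that tolerates in-order latency $\tau$ and jitter $h$ is of order $T^3+Th\tau$. The third-order accuracy that proper implicit discretization maintains in its sliding mode can thus be combined with such tolerance exactly when $h\tau=O(T^2)$. Under freely varying latency, a margin independent of $T$ leaves only first-order nominal accuracy. From rest, that order is achievable together with the optimal error order under delay, and without persistent chattering for eventually constant disturbances.

The constants are not optimized. The lower bound concerns accuracy maintained at every sample from rest, and makes no claim about bounds that start only after a disturbance-dependent transient. Both controllers rely on exact state samples, a known input gain and an unrestricted input. For $h<\tau$, it is not determined here whether the optimal nominal gain can always be combined with an error of order $\Delta(T+\tau)^3$ under latency.

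## References

Boiko, I., Fridman, L., 2005. Analysis of chattering in continuous sliding-mode controllers. *IEEE Transactions on Automatic Control* 50, 1442–1446.

Feldbaum, A.A., 1960. Dual control theory I. *Automation and Remote Control* 21, 874–880.

Gaudette, D.L., Miller, D.E., 2014. Stabilizing a SISO LTI plant with gain and delay margins as large as desired. *IEEE Transactions on Automatic Control* 59, 2324–2339.

Insperger, T., 2006. Act-and-wait concept for continuous-time control systems with feedback delay. *IEEE Transactions on Control Systems Technology* 14, 974–977.

Kao, C.-Y., Lincoln, B., 2004. Simple stability criteria for systems with time-varying delays. *Automatica* 40, 1429–1434.

Levant, A., 2005. Homogeneity approach to high-order sliding mode design. *Automatica* 41, 823–830.

Middleton, R.H., Miller, D.E., 2007. On the achievable delay margin using LTI control for unstable plants. *IEEE Transactions on Automatic Control* 52, 1194–1207.

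Qi, T., Zhu, J., Chen, J., 2017. Fundamental limits on uncertain delays: When is a delay system stabilizable by LTI controllers? *IEEE Transactions on Automatic Control* 62, 1314–1328.

Schwarzmann, D., Lunze, J., 2026. Robust control design for LTI systems with sampling-time jitter. arXiv:2611.17046.

Seeber, R., Andritsch, B., 2025. Proper implicit discretization of the super-twisting controller—without and with actuator saturation. *Automatica* 173, 112027.

Shamma, J.S., Dahleh, M.A., 1991. Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization. *IEEE Transactions on Automatic Control* 36, 838–847.

Su, W.C., Drakunov, S.V., Özgüner, Ü., 2000. An $O(T^2)$ boundary layer in sliding mode for sampled-data systems. *IEEE Transactions on Automatic Control* 45, 482–485.

Zapf, M., Andritsch, B., Fridman, L., Horn, M., 2026a. Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863.

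Zapf, M., Moreno, J.A., Horn, M., 2026b. Automatic discovery and exact certification of Lyapunov functions for homogeneous sliding-mode algorithms. arXiv:2612.02656.

Zhang, K.-K., Fridman, E., 2026. Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems. arXiv:2610.38417.
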